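\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{float,algorithm,algcompatible}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EMD}{\mathrm{EMD}}

\title{A Short Proof for Ski Rental with\\ Distributional Predictions of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ski rental when the number of ski days is drawn from an unknown distribution $p$ and the algorithm sees only a prediction $\hat p$. Cui and Dinitz gave an algorithm whose expected cost exceeds that of the best policy for $p$ by $O(\min(\sqrt b\cdot\max(\eta,1),\ b\log b))$. Here $b$ is the price of the skis and $\eta$ is the Earth Mover's distance between $p$ and $\hat p$, which the algorithm does not know. We give a self-contained proof of their theorem in about a page. The algorithm finds the \emph{earliest} buying time whose predicted cost is within $\sqrt b$ of optimal, and then waits $\sqrt b$ more days. One pointwise inequality gives the first bound in the minimum, and one linear recurrence gives the second.

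The same proof sharpens the worst-case loss to $\frac12 b\ln b+O(b)$. We show that the constant $\frac12$ is optimal, even for randomized algorithms, if the loss under a correct prediction is to be $O(\sqrt b)$.
\end{abstract}

\section{Introduction}

An algorithm with predictions receives advice about its input but no promise that the advice is right. It is judged by its \emph{consistency}, meaning its performance when the advice is correct, by its \emph{robustness}, meaning its performance when the advice is arbitrary, and by how it degrades between these extremes.

Ski rental is the standard test case. On each day of a season of unknown length $T$, a skier without skis either rents for the day at cost $1$ or buys at cost $b>1$. With no advice, buying on day $b$ is $2$-competitive~\cite{KMRS}. Purohit, Svitkina and Kumar~\cite{PSK} showed how to do better given a guess for $T$.

A forecast is often a whole distribution. Besbes, Ma and Mouchtaki~\cite{BMM} treated this case when a bound on the error of the forecast is known. Cui and Dinitz~\cite{CD} removed that assumption, obtaining additive consistency $O(\sqrt b)$, additive robustness $O(b\log b)$, and a loss bound that grows linearly with the error in between.

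This paper gives a simpler proof of their theorem. Their algorithm starts from an optimal buying time for the prediction. That time can be arbitrarily late, so it must be truncated, and the truncation must then be analyzed for both its cost and its timing. We start from the earliest \emph{nearly} optimal buying time. It is cheap by definition, and a short recurrence shows that it is never late, so there is nothing to truncate.

\section{Our results and contributions}

\subsection{Problem setup and definitions}

The model is that of~\cite{CD}. The truth $p$ and the prediction $\hat p$ are distributions on $\{1,\dots,N\}$, where $N$ is finite but arbitrarily large. For an integer \emph{threshold} $k\ge0$, the policy $A_k$ rents through day $k$ and buys on day $k+1$ if the season is still running. In a season of length $t$ it pays
\begin{equation}\label{eq:f}
f(k,t)=\min(k,t)+b\cdot\mathbf 1[t>k].
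\end{equation}
Never buying is the same as $A_k$ for any $k\ge N$, so these are all the deterministic policies. For a distribution $q$, write
\[
c_q(k)=\mathbb E_{T\sim q}\,f(k,T)
\qquad\text{and}\qquad
\OPT_q=\min_{k\ge0}c_q(k).
\]
In particular, $\OPT_q\le c_q(0)=b$.

An algorithm chooses a threshold knowing only $b$ and $\hat p$. Its \emph{additive loss} is its expected cost under $p$ minus $\OPT_p$. Its consistency is its worst additive loss over pairs with $p=\hat p$, and its robustness is its worst additive loss over all pairs.

The Earth Mover's distance $\EMD(p,q)$ is the minimum of $\mathbb E|X-Y|$ over all couplings of $X\sim p$ and $Y\sim q$. It is symmetric in $p$ and $q$. Throughout, $\eta=\EMD(\hat p,p)$.

\subsection{Our results}

\paragraph{Main upper bound.} Our goal is the following theorem.

\begin{thm}[Cui and Dinitz {\cite[Theorem 1]{CD}}]\label{thm:main}
There is a deterministic algorithm that, given $\hat p$, has additive loss
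\[
O\Bigl(\min\bigl(\sqrt b\cdot\max(\eta,1),\ b\log b\bigr)\Bigr)
\]
for every true distribution $p$.
\end{thm}

It takes no extra work to prove this with explicit constants and a free parameter. Theorem~\ref{thm:main} is the case $s=\lfloor\sqrt b\rfloor$ of the next statement.

\begin{restatable}{thm}{explicitbound}\label{thm:explicit}
For every integer $s$ with $1\le s\le b$, Algorithm~\ref{alg:main} has additive loss at most
\[
\min\Bigl(3s+2\Bigl(1+\frac bs\Bigr)\eta,\ \ b\ln\frac bs+2b\Bigr).
\]
\end{restatable}

The proof, in Section~\ref{sec:alg}, uses two observations and no outside results. First, a policy that is delayed by $s$ days can be moved from one distribution to another at a cost of $s+(1+b/s)\eta$. We use this once in each direction. Second, give the skier a budget of $\OPT_{\hat p}+s$, and deduct from it each day's expected rent under $\hat p$. As long as the remainder does not cover the expected cost of buying, each day uses up at least a $1/b$ fraction of it. But the remainder stays at least $s$, so this lasts at most $b\ln(b/s)$ days.

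For comparison, the error-dependent bound in~\cite{CD} rests on a theorem about the untruncated algorithm (Theorem~8 there). That theorem is either imported from~\cite{BMM} or proved in Appendix~C of~\cite{CD}, which splits into cases by the optimal policies for $p$ and $\hat p$ and classifies the moves of a transport plan in each. A tail comparison then pays for the truncation (Lemma~7 and Theorem~9). Our first observation replaces all of this. The robustness bound in~\cite{CD} uses a backward induction when the truncation is inactive and a dyadic decomposition of the tail when it is active (Lemmas~10 and~11 and Theorem~12), with never buying handled separately. Our second observation replaces these. The same two observations also analyze the original algorithm of~\cite{CD}; see Appendix~\ref{app:original}.

\paragraph{Lower bound.} Consistency $O(\sqrt b)$ is known to force robustness $\Omega(b\log b)$ \cite[Theorem~6]{CD}. For deterministic algorithms, the proofs in~\cite{CD} place the best coefficient of $b\ln b$ between $1/4$ and $1/\ln 2$. In Section~\ref{sec:tradeoff} we close this gap, using the prediction on which our recurrence is essentially tight.

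\begin{restatable}{thm}{lowerbound}\label{thm:lower}
Let $1\le\varepsilon\le b/e$ and $N\ge b\ln b$. Every deterministic or randomized algorithm with consistency at most $\varepsilon$ has robustness at least
\[
b\ln\frac b\varepsilon-b\ln\ln\frac b\varepsilon-3b.
\]
\end{restatable}

Together with Theorem~\ref{thm:explicit} for $s=\lfloor\varepsilon/3\rfloor$, this shows that the best robustness at consistency $\varepsilon$ is $(1+o(1))\,b\ln(b/\varepsilon)$ whenever $3\le\varepsilon=o(b)$. For $\varepsilon=\Theta(\sqrt b)$ it is $(\frac12+o(1))\,b\ln b$.

\subsection{Related work}

The closest work is~\cite{CD}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of. We borrow from it the delay of $\sqrt b$ days, the tail-sum formula~\eqref{eq:tail}, and the insight that optimality for $\hat p$ forces geometric decay. Our lower bound follows its plan of pairing a geometric prediction with a long true season.

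Besbes, Ma and Mouchtaki~\cite{BMM} had already postponed the purchase to protect against Earth Mover's error, and Cui and Dinitz note that the bound for their untruncated algorithm follows from equation (E-28) in the online appendix of~\cite{BMM}. For the related problem of pricing, \cite{BMM} combines one-sided Lipschitz continuity with a comparison of distribution functions. Our Lemma~\ref{lem:delay} is a pointwise form of that idea. It can also be seen as the tail comparison of \cite[Lemma~7]{CD} carried out on the whole cost function.

Diakonikolas et al.~\cite{DKTVZ} study ski rental with sample access to the true distribution. The idea of capping the renting period at $b$ times a logarithmic factor goes back to their work; see also the treatment of the Kolmogorov distance in~\cite{BMM}. The ratio $1-1/b$ in our recurrence is familiar from classical randomized ski rental~\cite{KMMO}. Kim and Fan~\cite{KF} also consider distributional advice of unknown quality, but they bound competitive ratios against the optimum in hindsight. They use the undelayed estimate $c_p(k)\le c_{\hat p}(k)+b\eta$.

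What we add is the choice of the earliest nearly optimal threshold, its analysis through the remaining budget, and the resulting short proof with the sharp leading constant.

\section{Main algorithm}\label{sec:alg}

This section proves Theorem~\ref{thm:explicit}, restated here, and deduces Theorem~\ref{thm:main}.

\explicitbound*

\begin{algorithm}[H]
\caption{Earliest nearly optimal threshold, delayed by $s$ days}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set the budget $B=\OPT_{\hat p}+s$.
\STATE Let $K$ be the smallest integer $k\ge0$ with $c_{\hat p}(k)\le B$.
\STATE Run $A_{K+s}$.
\end{algorithmic}
\end{algorithm}

Let $\hat K$ be an optimal threshold for $\hat p$. It meets the budget, so $K$ exists and $K\le\hat K$. We prove one lemma for each term of the minimum.

\begin{lemma}\label{lem:delay}
For all distributions $q,q'$ and every threshold $k$,
\[
c_q(k+s)\le c_{q'}(k)+s+\Bigl(1+\frac bs\Bigr)\EMD(q,q').
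\]
\end{lemma}

\begin{proof}
It suffices to show that for all season lengths $x$ and $y$,
\[
f(k+s,x)\le f(k,y)+s+\Bigl(1+\frac bs\Bigr)|x-y|,
\]
and then to average over an optimal coupling of $x\sim q$ and $y\sim q'$.

If $y>k$, then $f(k+s,x)\le k+s+b=f(k,y)+s$. If $y\le k$, then $f(k,y)=y$, and $x>k+s$ implies $|x-y|>s$. Hence
\[
f(k+s,x)\le x+b\cdot\mathbf 1\bigl[|x-y|>s\bigr]\le y+|x-y|+\frac bs\,|x-y|. \qedhere
\]
\end{proof}

Next, let $Q_i=\Pr_{T\sim\hat p}[T>i]$, and let $R_k=\sum_{i=0}^{k-1}Q_i=\mathbb E_{T\sim\hat p}\min(k,T)$ be the predicted rent over the first $k$ days. Taking expectations in~\eqref{eq:f} gives
\begin{equation}\label{eq:tail}
c_{\hat p}(k)=R_k+bQ_k.
\end{equation}

\begin{lemma}\label{lem:early}
$K\le b\ln(b/s)$.
\end{lemma}

\begin{proof}
Since $s\le b$, we may assume $K\ge1$, and then $B<c_{\hat p}(0)=b$. Every $k<K$ exceeds the budget, so $Q_k\ge(B-R_k)/b$ by~\eqref{eq:tail}. Therefore
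\begin{equation}\label{eq:decay}
B-R_{k+1}=B-R_k-Q_k\le\Bigl(1-\frac1b\Bigr)(B-R_k).
\end{equation}
On the other hand, $K\le\hat K$ gives $R_K\le R_{\hat K}\le c_{\hat p}(\hat K)=B-s$. Iterating~\eqref{eq:decay} from $R_0=0$, we get
\[
s\le B-R_K\le\Bigl(1-\frac1b\Bigr)^{K}B\le b\,e^{-K/b}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $D=s+(1+b/s)\eta$, and let $J$ be an optimal threshold for $p$. By Lemma~\ref{lem:delay}, the choice of $K$, and Lemma~\ref{lem:delay} again,
\begin{equation}\label{eq:chain}
c_p(K+s)\ \le\ c_{\hat p}(K)+D\ \le\ c_{\hat p}(J+s)+s+D\ \le\ c_p(J)+s+2D.
\end{equation}
This is the first bound. For the second, $A_{K+s}$ never pays more than $K+s+b$, which is at most $b\ln(b/s)+2b$ by Lemma~\ref{lem:early}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s=\lfloor\sqrt b\rfloor$, so that $\sqrt b/2\le s\le\sqrt b$. By Theorem~\ref{thm:explicit}, the additive loss is at most\footnote{This has the required form, with an absolute constant, for all $b\ge2$. To cover $1<b<2$ as well, run $A_0$ in that range. Since $\OPT_p\ge1$, it loses at most $b-1\le\min(\sqrt b,\,b\ln b)$.}
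\[
\min\Bigl(\sqrt b\,(3+6\eta),\ \tfrac12 b\ln b+3b\Bigr). \qedhere
\]
\end{proof}

\section{Consistency vs.\ robustness tradeoff}\label{sec:tradeoff}

The proof of the main theorem is complete. We now show that the leading term of its robustness bound cannot be lowered. The hard prediction makes all thresholds before some day $L$ equally expensive, so that a consistent algorithm must usually wait until day $L$.

\lowerbound*

\begin{proof}
Put $\rho=b/\varepsilon$, $\lambda=\ln(\rho/\ln\rho)$ and $L=\lfloor(b-1)\lambda\rfloor$. From $e\le\rho\le b$ we get $1\le\lambda\le\ln\rho\le b-1$, and so
\[
1\le L\le b\ln\rho\le N
\qquad\text{and}\qquad
L\ge b\lambda-\lambda-1\ge b\lambda-b.
\]
Let $r=1-1/b$, and let $\hat p$ be the distribution on $\{1,\dots,L\}$ with $Q_i=r^i$ for $0\le i<L$ and $Q_i=0$ for $i\ge L$. Then $R_k=b(1-r^k)$ for $k\le L$, so~\eqref{eq:tail} gives
\[
c_{\hat p}(k)=b\quad\text{for }k<L,
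\qquad
c_{\hat p}(k)=b-br^L\quad\text{for }k\ge L.
\]
Since $1/r=1+\frac1{b-1}\le e^{1/(b-1)}$, the gap between these costs is $br^L\ge be^{-\lambda}=\varepsilon\ln\rho$. Given $\hat p$, an algorithm with consistency at most $\varepsilon$ therefore picks a threshold below $L$ with probability at most $1/\ln\rho$.

Keep this prediction, and let $p$ be the point mass at any $t$ with $L\le t\le N$. Every threshold $k\ge L$ now pays at least $L$, whereas $\OPT_p\le b$. The additive loss is thus at least
\[
\Bigl(1-\frac1{\ln\rho}\Bigr)L-b\ \ge\ L-2b\ \ge\ b\lambda-3b. \qedhere
\]
\end{proof}

\appendix

\section{The algorithm of Cui and Dinitz}\label{app:original}

Theorem~\ref{thm:main} asks only for the existence of an algorithm, but our method also covers the particular one in~\cite{CD}. Let $s=\lfloor\sqrt b\rfloor$, let $U$ be the smallest $k$ with $Q_k\le1/\sqrt b$, and let $M=\min(\hat K,U)$. That algorithm runs $A_{M+s}$. (Writing never buying as $\hat K=N$ does not change $M$, because $U\le N$.) Put $V=\OPT_{\hat p}$, and note that $R_M\le R_{\hat K}\le V$.

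Either $M=\hat K$ or $bQ_M\le\sqrt b$, and in both cases $c_{\hat p}(M)\le V+\sqrt b$ by~\eqref{eq:tail}. The chain~\eqref{eq:chain}, with $M$ in place of $K$ and slack $\sqrt b$ in its middle step, bounds the additive loss by $\sqrt b+2D\le\sqrt b\,(3+6\eta)$.

Since $c_{\hat p}(k)\ge V$ for every $k$, the recurrence~\eqref{eq:decay} holds for every $k$ with $V$ in place of $B$. Hence $V-R_k\le be^{-k/b}$. If $M\ge1$, then $M-1<U$, and so
\[
\frac1{\sqrt b}<Q_{M-1}=R_M-R_{M-1}\le V-R_{M-1}\le b\,e^{-(M-1)/b}.
\]
Thus $M\le1+\frac32b\ln b$, and the algorithm never pays more than $M+s+b=O(b\log b)$.

\end{document}
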